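# A Sharp Trade-off between Minimax and Principal Component Prediction in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In functional linear regression, the minimax prediction rate and the rate of principal component regression both depend on how the reproducing kernel is aligned with the covariance kernel. We fix the decay rates of the two spectra and ask which pairs of prediction rates can occur. If the eigenvalues decay as $k^{-2r_1}$ and $k^{-2r_2}$, and the two rates are $n^{-2r/(2r+1)}$ and $n^{-2q/(2q+1)}$, then the possible pairs are exactly those with
$$r\ge r_1+r_2,\qquad q>r_2,\qquad \frac{r_1}{r}+\frac{r_2}{q}\ge 1 .$$
Thus misalignment never slows the minimax rate, and any gain in that rate forces a polynomial loss for principal components. This yields a necessary and sufficient condition for principal component regression to be minimax, answering a question of Cai and Yuan. For stationary predictors and Sobolev slopes there is a second constraint, $q\le 2r_2+r_2/\{2(r-r_1)\}$, which requires no regularity of the spectral measure. The resulting bound on $q$ is sharp for all $r_1$, $r_2$ and $r$.

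**Keywords:** Functional linear model, kernel alignment, minimax rate of convergence, principal components analysis, reproducing kernel Hilbert space, stationary process.

## 1 Introduction

Predicting a scalar response from a curve is a basic task in functional data analysis. Suppose that we observe $n$ independent copies of a pair $(X,Y)$ obeying
$$Y=\int_0^1X(t)\beta_0(t)\,dt+\epsilon. \tag{1}$$
Here $X$ is a centered square integrable process with covariance $C$, the noise $\epsilon$ is independent of $X$, and $\beta_0$ lies in the unit ball of a reproducing kernel Hilbert space $\mathcal H(K)$. An estimate $\hat\beta$ is judged by its excess prediction risk
$$\mathcal E(\hat\beta)=\langle\hat\beta-\beta_0,\,C(\hat\beta-\beta_0)\rangle .$$

Cai and Yuan (2012) proved that the minimax rate is $n^{-2r/(2r+1)}$ when the eigenvalues of $K^{1/2}CK^{1/2}$ decay as $k^{-2r}$, and that roughness regularization attains it. Suppose that the eigenvalues of $K$ and $C$ decay as $k^{-2r_1}$ and $k^{-2r_2}$. If the kernels are perfectly aligned, meaning that they have the same ordered eigenfunctions, then $r=r_1+r_2$. Regression on the leading functional principal components (FPCA) is then optimal as well. Cai and Yuan left open whether FPCA remains optimal for other alignments, and suggested that misalignment makes prediction harder.

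Write the best rate of FPCA as $n^{-2q/(2q+1)}$. Both $r$ and $q$ change when the eigenfunctions of one kernel are rotated against those of the other. It is natural to ask how they change together. Given $r_1$ and $r_2$, which pairs $(r,q)$ are possible? Is there an alignment that helps both methods?

We show that there is none. One always has $q\le r_1+r_2\le r$, and the two departures from $r_1+r_2$ are linked by
$$\frac{r_1}{r}+\frac{r_2}{q}\ge1. \tag{2}$$
Apart from $q>r_2$, there is no other restriction. In particular, FPCA is polynomially suboptimal whenever the minimax exponent differs from the classical one.

The covariances that realize these pairs are built from the eigenfunctions of $K$. We therefore also ask what is possible for stationary predictors when $\mathcal H(K)$ is a Sobolev space. Every value $r\ge r_1+r_2$ still occurs, but the best possible FPCA exponent becomes
$$q^*=r_2+\frac{r_2}{r-r_1}\,\min\Big\{r_1,\ r-r_1+\frac12\Big\}. \tag{3}$$
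The first term of the minimum is (2). The second is caused by the single slope $\beta_0(t)=e^t$, through a resolvent inequality that holds for every continuous stationary covariance.

Earlier rates for FPCA measure the smoothness of the slope in the eigenbasis of $C$. See, for example, Cai and Hall (2006), Hall and Horowitz (2007), Brunel, Mas and Roche (2016), and Wahl (2018). Hucker and Wahl (2023) gave bounds that use only the $\mathcal L_2$ norm of the slope. Huang et al. (2025) studied minimax rates indexed by the alignment of a signal with one kernel, and Kim et al. (2026) compared principal component regression with other monotone spectral filters. To our knowledge, the joint range of $r$ and $q$ has not been considered.

The half derivative in (3) has precedents in approximation theory. It appears for surface splines in Johnson (1998) and for a family of first order Sobolev kernels in Karvonen, Santin and Wenzel (2026); see also Karvonen, Santin and Wenzel (2025). Those results concern kernels whose native spaces are of Sobolev type. Here the covariance need not have a spectral density, and when $r>r_1+r_2$ its native space is not a Sobolev space. The half derivative is added to $r-r_1$, a quantity that the eigenvalues of $C$ do not determine.

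Section 2 finds the rate of FPCA for an arbitrary alignment and establishes the trade-off. Section 3 treats stationary predictors. Examples and discussion follow in Sections 4 and 5. The theorems are proved in Section 6 and the auxiliary lemmas in the Appendix.

## 2 Attainable Rates of Convergence

### 2.1 Notation and definitions

A kernel and its integral operator on $\mathcal L_2[0,1]$ are denoted by the same letter. We write $\|\cdot\|$ for the $\mathcal L_2$ norm and for the operator norm, and $\|v\|_A^2=\langle v,Av\rangle$ for a nonnegative operator $A$. The Sobolev space $H^\alpha$ consists of the restrictions to $[0,1]$ of functions in $H^\alpha(\mathbb R)$, with the quotient norm. The notation $a\lesssim b$ means $a\le cb$ for a constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

Let $(\theta_k,\psi_k)$ be the ordered eigenpairs of $C$, and let $P_N$ project onto the span of $\psi_1,\dots,\psi_N$. Let $\theta_k^K$ and $s_k$ be the eigenvalues of $K$ and $K^{1/2}CK^{1/2}$. Denote the unit ball of $\mathcal H(K)$ by $\mathcal B$. Except in Theorem 3, we assume the following.

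- **(A1)** $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$, and $\mathbb E\langle X,f\rangle^4\le\kappa(\mathbb E\langle X,f\rangle^2)^2$ for all $f\in\mathcal L_2$.
- **(A2)** $C$ is injective.
- **(A3)** $\theta_k^K\asymp k^{-2r_1}$, $\theta_k\asymp k^{-2r_2}$ and $s_k\asymp k^{-2r}$, with positive exponents.

Since $C$ has finite trace, $r_2>1/2$. Under these conditions the minimax rate over $\mathcal B$ is $n^{-2r/(2r+1)}$ (Cai and Yuan, 2012, Theorems 1 and 2).

Condition (A2) says that the slope is identifiable. If it fails, the results of this section apply on the closure of the range of $C$, with $K$ replaced by its compression to that subspace and $r_1$ read from the compression.

Let $C_n=n^{-1}\sum_iX_i\otimes X_i$ have eigenpairs $(\hat\theta_k,\hat\psi_k)$ and leading projections $\hat P_m$. For $m\le\operatorname{rank}C_n$, the FPCA estimate is
$$\hat\beta_m=\sum_{k\le m}\hat\theta_k^{-1}\Big\langle\frac1n\sum_{i=1}^nY_iX_i,\hat\psi_k\Big\rangle\hat\psi_k .$$

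### 2.2 The rate of FPCA

Define
$$B(N)=\sup_{\beta\in\mathcal B}\|(I-P_N)\beta\|_C^2,\qquad N_n=\min\{N\ge1:B(N)\le N/n\}.$$
The first theorem shows that $N_n/n$ is the exact order of the risk of FPCA. It needs neither alignment nor gaps between eigenvalues.

**Theorem 1** *There is an integer $L$, depending only on $C$, such that*
$$\lim_{D\to\infty}\limsup_{n\to\infty}\sup_{\beta_0\in\mathcal B}\mathbb P\big\{\mathcal E(\hat\beta_{LN_n})\ge DN_n/n\big\}=0 .$$
*Moreover,*
$$\lim_{d\to0}\liminf_{n\to\infty}\sup_{\beta_0\in\mathcal B}\mathbb P\big\{\min_m\mathcal E(\hat\beta_m)\ge dN_n/n\big\}=1 .$$

The lower bound covers every rule for choosing $m$, including one that knows $\beta_0$. Since $B$ is nonincreasing, $N_n\lesssim n^{1/(2q+1)}$ is equivalent to
$$B(N)\lesssim N^{-2q}. \tag{4}$$
Hence FPCA can attain the rate $n^{-2q/(2q+1)}$ if and only if (4) holds.

### 2.3 The trade-off

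**Theorem 2** *(a) One has $r\ge r_1+r_2$. If (4) holds, then*
$$(q-r_2)(r-r_1)\le r_1r_2, \tag{5}$$
*which is equivalent to (2).*

*(b) Let $K$ be any injective kernel with $\theta^K_k\asymp k^{-2r_1}$. Let $r_2>1/2$, $r\ge r_1+r_2$ and $q>r_2$ satisfy (5). Then there is a Gaussian predictor satisfying (A2) and (A3) for which $B(N)\asymp N^{-2q}$.*

The restriction $q>r_2$ in (b) is necessary. Indeed, compactness of $K$ gives
$$B(N)\le\theta_N\|(I-P_N)K^{1/2}\|^2=o(N^{-2r_2}). \tag{6}$$
Theorem 2 thus describes all attainable pairs. It also identifies when FPCA is optimal.

**Corollary 1** *FPCA attains the minimax rate if and only if*
$$\sup_{\beta\in\mathcal B}\|(I-P_N)\beta\|^2\lesssim N^{-2r_1}. \tag{7}$$
*In that case $r=r_1+r_2$.*

Condition (7) says that the principal components approximate $\mathcal B$ as well, up to a constant, as the eigenfunctions of $K$ do.

## 3 Stationary Predictors

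Call $X$ stationary if $C(s,t)=c(s-t)$ for a real, continuous, positive definite function $c$ on $\mathbb R$. The restriction that stationarity places on alignment comes from the following inequality. It requires none of (A1)–(A3).

**Theorem 3** *Let $C$ be any stationary covariance, let $\lambda>0$, and put $R=(C+\lambda I)^{-1}$. Let $e_1(t)=e^t$ and $G(s,t)=\exp(s+t-2|s-t|)$. Then*
$$\int_0^1e^{2t}\,(Re_1)(t)^2\,dt\ \ge\ \langle e_1,Re_1\rangle\,\operatorname{tr}(RG). \tag{8}$$

The left side involves one fixed slope. On the right, $G$ is a reproducing kernel for $H^1$, so the trace is large whenever $X$ has small variance in many smooth directions. Such directions are what make $r$ large. The inequality converts their presence into slow decay of the coefficients of $e^t$.

**Theorem 4** *Suppose that $X$ is stationary and that $\mathcal H(K)=H^{r_1}$ with an equivalent norm, where $r_1>1/2$. If (4) holds, then $q\le q^*$, with $q^*$ given by (3). If $r_1\ge1$, then also*
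$$\limsup_{N\to\infty}\ N^{2r_2+r_2/(r-r_1)}\sum_{k>N}\langle e_1,\psi_k\rangle^2>0. \tag{9}$$

Together with Corollary 1, this shows that when $r_1>r_2+1/2$, FPCA is not minimax for any stationary predictor satisfying (A1)–(A3).

The proof of (9) uses only the upper bound on $s_k$, and that bound always holds with $r=r_1+r_2$. It follows that $\langle e_1,\psi_k\rangle$ is never $o(k^{-r_2-1})$. Conditions (3.2) and (3.3) of Hall and Horowitz (2007) require coefficients of order $k^{-b}$ for some $b>r_2+1$. Those conditions therefore exclude the slope $e^t$ for every injective stationary covariance with $\theta_k\asymp k^{-2r_2}$.

The exponent $q^*$ cannot be lowered for any value of the parameters.

**Theorem 5** *Let $\mathcal H(K)=H^{r_1}$ with an equivalent norm, and let $r_1,r_2>1/2$ and $r\ge r_1+r_2$. There is a stationary Gaussian predictor satisfying (A2) and (A3) for which (4) holds for every $q<q^*$.*

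The predictor is a Matérn process plus a sparse sum of random sinusoids. The Matérn part determines $r$. The sinusoids determine $r_2$ and occupy many leading principal components, although they contribute little to the response.

## 4 Examples

Take the second order Sobolev space, so that $r_1=2$, and let $r_2=1$. The table lists the exponent $x$ in the rate $n^{-x}$. The entries of the last row are suprema.

| $r$ | $3$ | $13/4$ | $7/2$ | $4$ | $6$ |
|---|---|---|---|---|---|
| Minimax | 6/7 | 13/15 | 7/8 | 8/9 | 12/13 |
| Best FPCA, any covariance | 6/7 | 26/31 | 14/17 | 4/5 | 3/4 |
| Best FPCA, stationary covariance | 5/6 | 24/29 | 14/17 | 4/5 | 3/4 |

Theorem 1 also distinguishes the two misaligned simulation designs of Cai and Yuan (2012, Section 4.1). Both live on the subspace of mean zero functions, where $K$ has the cosine eigenbasis and $r_1=2$.

In the first design, $C$ has eigenvalue $(|k-k_0|+1)^{-2}$ on the $k$th cosine. For fixed $k_0$ this gives $q=r=3$, so FPCA loses only a constant factor.

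In the second, $C$ has the Haar eigenbasis. Piecewise constant approximation gives $B(N)\lesssim N^{-2r_2-2}$, and a multiple of $\cos\pi t$ attains this order. To find $r$, take a smooth mean zero function $u$, supported in $(0,1)$, whose first Haar coefficient is nonzero. On the span of $u(2^jt-l)$, $0\le l<2^j$, we have
$$\|\beta\|_C^2\gtrsim2^{-2j(r_2+2)}\|\beta\|^2_{\mathcal H(K)}.$$
With Theorem 2(a), this gives $r=r_2+2$, whereas $q=r_2+1$. In this design FPCA loses a power of $n$ over $\mathcal B$. In particular, $r=r_1+r_2$ is not sufficient for its optimality.

## 5 Discussions

The view that misalignment makes prediction harder is correct for FPCA. For the minimax rate the opposite holds, since perfect alignment is a least favorable case. The two effects have a common cause. A large $r$ means that $X$ has little variance in many smooth directions. An optimal predictor can ignore most of these directions. FPCA must pass through many irrelevant components to reach the ones that still matter.

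Our results concern regression on the leading components. They do not limit methods that select components using the responses. For stationary predictors we have found the supremum of the attainable exponents $q$ for each $r$. We have not determined the subpolynomial factors at $q=q^*$, or shown that every smaller exponent occurs.

## 6 Proofs

### 6.1 Proof of Theorem 1

The operator $C^{1/2}P_NK^{1/2}$ has rank at most $N$, so $B(N)\ge s_{N+1}$. Hence $N_n\gtrsim n^{1/(2r+1)}$. From $(N_n-1)/n<B(N_n-1)$ and (6) we also get $N_n^{2r_2+1}/n\to0$.

Choose an integer $L$ with $\theta_k\ge4\theta_{Lk}$ for all $k$. We use the following perturbation bounds, of which (c) is a relative version of the inequality of Davis and Kahan (1970).

**Lemma 1** *For $N\ge1$ put $M=LN$, $\lambda=\theta_M$ and $\delta=\|(C+\lambda I)^{-1}(C_n-C)\|$. Then $\mathbb E(\lambda\delta^2)\lesssim N/n$. On the event $\delta\le1/4$:*

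*(a) $\hat\theta_N\ge2\lambda$ and $\hat\theta_M\ge\lambda/2$;*

*(b) $\frac25\|v\|_{C_n}^2\le\|v\|_C^2\le2\|v\|_{C_n}^2$ if $\hat P_Mv=v$, and $\|w\|_C^2\le3\lambda\|w\|^2$ if $\hat P_Mw=0$;*

*(c) $\|(I-\hat P_M)P_N\|\le2\delta$ and $\|(I-P_M)\hat P_N\|\le2\delta$.*

We shall take $N\asymp N_n$. Then $N/(n\lambda)\to0$, so the event $\delta\le1/4$ has probability tending to one, and we work on it. Given the predictors,
$$\hat\beta_m=\hat P_m\beta_0+Z_m,\qquad Z_m=\sigma\sum_{k\le m}(n\hat\theta_k)^{-1/2}\xi_k\hat\psi_k,$$
where the $\xi_k$ are independent standard normal variables.

*Upper bound.* Let $N=N_n$ and $h=(I-P_N)\beta_0$. Then
$$\hat\beta_M-\beta_0=-(I-\hat P_M)P_N\beta_0-h+\hat P_Mh+Z_M .$$
By Lemma 1 and the inequality $\|\hat P_Mh\|_{C_n}\le\|h\|_{C_n}$,
$$\mathcal E(\hat\beta_M)\lesssim\lambda\delta^2\|\beta_0\|^2+\|h\|_C^2+\|h\|_{C_n}^2+\frac{\sigma^2}n\sum_{k\le M}\xi_k^2 .$$
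We have $\|\beta_0\|^2\le\theta_1^K$ and $\mathbb E\|h\|_{C_n}^2=\|h\|_C^2\le B(N)\le N/n$. The right side thus has expectation $O(N_n/n)$, uniformly over $\mathcal B$. Markov's inequality gives the first claim.

*Lower bound.* Fix $0<\tau<1/L$ and let $N=\lfloor\tau N_n\rfloor$. Then $M<N_n$, so for large $n$ there is $\beta_0\in\mathcal B$ with $\|(I-P_M)\beta_0\|_C^2\ge N_n/(2n)$.

First consider $m\le N$. By Lemma 1(a),
$$\max_{m\le N}\|\hat\beta_m\|\le\|\beta_0\|+\sigma\Big(\frac1{2n\lambda}\sum_{k\le N}\xi_k^2\Big)^{1/2},$$
which is at most $c_1=1+(\theta_1^K)^{1/2}$ with probability tending to one. Since $\hat\beta_m=\hat P_N\hat\beta_m$, Lemma 1(c) yields
$$\mathcal E(\hat\beta_m)^{1/2}\ge\|(I-P_M)(\hat\beta_m-\beta_0)\|_C\ge\Big(\frac{N_n}{2n}\Big)^{1/2}-2c_1\lambda^{1/2}\delta .$$
As $\mathbb E(\lambda\delta^2)\lesssim\tau N_n/n$, we obtain $\min_{m\le N}\mathcal E(\hat\beta_m)\ge N_n/(8n)$ with probability at least $1-O(\tau)-o(1)$.

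Now fix $m>N$, and condition on the predictors and on $\xi_k$ for $k>N$. Project $\hat\beta_m-\beta_0$ onto the range of $\hat P_N$, orthogonally with respect to $\|\cdot\|_C$. The result is $Z_N$ plus a fixed vector. By Lemma 1(b), there are fixed numbers $z_k$ such that
$$\mathcal E(\hat\beta_m)\ge\frac{2\sigma^2}{5n}\sum_{k\le N}(\xi_k+z_k)^2 .$$
A noncentral chi-squared variable is stochastically larger than a central one, and $\mathbb P(\chi_N^2\le N/2)\le e^{-N/16}$. A union bound over $m\le n$ gives $\min_{m>N}\mathcal E(\hat\beta_m)\ge\sigma^2N/(5n)$, except with probability $ne^{-N/16}\to0$. Since $\tau$ is arbitrary, the second claim follows. ∎

### 6.2 Proof of Theorem 2 and Corollary 1

*Part (a).* The singular value inequality of Fan (1951) gives $s_{2k-1}\le\theta_k^K\theta_k$. Hence $r\ge r_1+r_2$. For the rest of the paper, write
$$\nu=r-r_1\ \ge\ r_2>1/2 .$$

**Lemma 2** *For each $m\ge1$ there is an $m$-dimensional space $V_m\subset\mathcal H(K)$ on which*
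$$\|v\|_{\mathcal H(K)}\lesssim m^{r_1}\|v\|,\qquad\|v\|_C\lesssim m^{-\nu}\|v\| .$$

Inequality (5) is trivial if $q\le r_2$, so let $q>r_2$. For $\beta\in\mathcal B$, condition (4) gives
$$\sum_{N<k\le2N}\langle\beta,\psi_k\rangle^2\le B(N)/\theta_{2N}\lesssim N^{-2(q-r_2)}.$$
The $\psi_k$ are complete by (A2). Summing over dyadic blocks therefore yields
$$\|(I-P_N)\beta\|\lesssim N^{-(q-r_2)}\|\beta\|_{\mathcal H(K)},\qquad\beta\in\mathcal H(K). \tag{10}$$

Take $m=\lceil c_2N^{r_2/\nu}\rceil$ and $v\in V_m$ with $\|v\|=1$. If the constant $c_2$ is large enough, then $\|P_Nv\|^2\le\|v\|_C^2/\theta_N\le1/2$. Consequently
$$2^{-1/2}\le\|(I-P_N)v\|\lesssim N^{-(q-r_2)}m^{r_1}\lesssim N^{-(q-r_2)+r_1r_2/\nu}.$$
Letting $N\to\infty$ proves (5).

*Part (b).* Put $\gamma=\nu/r_2$ and $\gamma'=r_1/(q-r_2)$. The hypotheses say that $1\le\gamma\le\gamma'$. Let $C$ have the eigenfunctions of $K$, with eigenvalue $a_i$ on the $i$th one, where
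$$a_i=\begin{cases}j^{-2r_2},&i=4^j,\ j\ge1,\\ i^{-2r_2\gamma'},&i=2\cdot4^j,\ j\ge1,\\ i^{-2r_2\gamma},&\text{otherwise.}\end{cases}$$
As $x\to0$, the number of $a_i$ exceeding $x$ is of order $x^{-1/(2r_2)}$. Hence $\theta_k\asymp k^{-2r_2}$, and $C$ is an injective Gaussian covariance.

The $s_k$ are the ordered products $\theta_i^Ka_i$. The third class of indices gives products of order $i^{-2r}$. The first two classes give only $O(\log(1/x))$ products exceeding $x$. Thus $s_k\asymp k^{-2r}$.

Finally, $B(N)$ is the largest $\theta_i^Ka_i$ among the indices outside the first $N$ principal components. Such indices have $a_i\lesssim N^{-2r_2}$. In the first class this forces $j\gtrsim N$, and the product is exponentially small. In the other two classes $a_i\ge i^{-2r_2\gamma'}$, so $i\gtrsim N^{1/\gamma'}$ and
$$\theta_i^Ka_i\lesssim N^{-2r_1/\gamma'-2r_2}=N^{-2q}.$$
The first index of the second class with $a_i<\theta_N$ satisfies $i\asymp N^{1/\gamma'}$ and attains this order.

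*Corollary 1.* If FPCA is minimax, then (4) holds with $q=r$. Inequality (5) becomes $r(r-r_1-r_2)\le0$. Hence $r=r_1+r_2$, and (10) gives (7). Conversely, (7) implies (4) with $q=r_1+r_2$. Then (5) gives $r\le r_1+r_2$, so $q=r$. ∎

### 6.3 Proof of Theorem 3

We start from a form of the continuous Christoffel–Darboux formula of Krein (1955).

**Lemma 3** *If $C$ is stationary, $\beta$ is real and continuously differentiable, and $g=R\beta$, then $g$ is continuous and*
$$2\langle\beta',g\rangle=\lambda\{g(1)^2-g(0)^2\}.$$

For complex $z$, let $e_z(t)=e^{zt}$ and $g_z=Re_z$. Polarize Lemma 3, extend it bilinearly to complex functions, and apply it to $e_z$ and $\overline{e_w}$. In terms of the Hermitian inner product, this gives
$$(z+\bar w)\langle Re_z,e_w\rangle=\lambda\big\{g_z(1)\overline{g_w(1)}-g_z(0)\overline{g_w(0)}\big\}. \tag{11}$$
Kernels of this form are those of de Branges (1968), and the next step is the algebra behind the Schwarz–Pick inequality. Any four complex numbers satisfy
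$$|x_1\bar y_1-x_0\bar y_0|^2-(|x_1|^2-|x_0|^2)(|y_1|^2-|y_0|^2)=|x_1y_0-x_0y_1|^2\ge0 .$$
Let $w=1+i\omega$ with $\omega$ real, and take $x_j=g_1(j)$ and $y_j=g_w(j)$. Using (11) for the pairs $(1,w)$, $(1,1)$ and $(w,w)$, we obtain
$$|\langle Re_1,e_w\rangle|^2\ \ge\ \frac4{4+\omega^2}\,\langle Re_1,e_1\rangle\,\langle Re_w,e_w\rangle. \tag{12}$$

Integrate (12) with respect to $d\omega/(2\pi)$. By Plancherel's theorem, the left side becomes the left side of (8). On the right,
$$\int_{\mathbb R}\frac4{4+\omega^2}\,e_w(s)\overline{e_w(t)}\,\frac{d\omega}{2\pi}=G(s,t).$$
This integral of rank one operators converges in trace norm, so the right side becomes $\langle e_1,Re_1\rangle\operatorname{tr}(RG)$. ∎

### 6.4 Proof of Theorem 4

Theorem 2 gives $q\le r_2+r_1r_2/\nu$. If $r_1<1$, this bound equals $q^*$, because $\nu+1/2>1$. We may therefore assume $r_1\ge1$.

Let $0<\lambda\le1$ and $m=\lceil c_3\lambda^{-1/(2\nu)}\rceil$. For a large enough constant $c_3$, Lemma 2 gives $\|v\|_C^2\le\lambda\|v\|^2$ on $V_m$. By Jensen's inequality, every unit vector $v\in V_m$ satisfies
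$$\langle v,Rv\rangle\ge\langle v,(C+\lambda I)v\rangle^{-1}\ge1/(2\lambda).$$
If $\Pi$ is the orthogonal projection onto $V_m$, it follows that $\operatorname{tr}(R\Pi)\ge m/(2\lambda)$.

Interpolation between Sobolev norms gives
$$\|v\|_{H^1}\lesssim\|v\|_{H^{r_1}}^{1/r_1}\|v\|^{1-1/r_1}\lesssim m\|v\|,\qquad v\in V_m .$$
The kernel $e^{-2|s-t|}$ reproduces $H^1$ with an equivalent norm, and multiplication by $e^t$ is an isomorphism of $H^1$. Hence $\mathcal H(G)=H^1$ with an equivalent norm. We can thus write $\Pi=G^{1/2}U$ with $\|U\|\lesssim m$, and so $\Pi=\Pi\Pi^*\le\|U\|^2G$. Therefore
$$\operatorname{tr}(RG)\gtrsim m^{-2}\operatorname{tr}(R\Pi)\gtrsim(\lambda m)^{-1}.$$

Write $b_k=\langle e_1,\psi_k\rangle$. Since $\langle e_1,Re_1\rangle\ge\|e_1\|^2/(1+\theta_1)$, Theorem 3 and (A2) yield
$$\sum_{k\ge1}\Big(\frac\lambda{\lambda+\theta_k}\Big)^2b_k^2=\lambda^2\|Re_1\|^2\gtrsim\lambda^{1+1/(2\nu)}. \tag{13}$$

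Put $p=2r_2+r_2/\nu$, so that $0<p<4r_2$. Define $x_l=2^{lp}\sum_{2^l\le k<2^{l+1}}b_k^2$. Taking $\lambda=2^{-2r_2j}$ in (13) shows that, for every $j\ge0$,
$$\sum_{l\ge0}x_l\min\big\{2^{(l-j)(4r_2-p)},\,2^{-(l-j)p}\big\}\gtrsim1 .$$
The weights are summable in $l-j$, so $x_l$ cannot tend to zero. This proves (9). If $q>r_2$, comparing (9) with (10) for $\beta=e_1$ gives $2(q-r_2)\le p$. This is the second bound in (3). ∎

### 6.5 Proof of Theorem 5

*Construction.* Fix an integer $p\ge\nu$ and put $\omega_j=2\pi p\,2^{j^2}$. Let $C=C^{(0)}+C^{(1)}$, where
$$C^{(0)}(s,t)=\int_{\mathbb R}\frac{e^{i\omega(s-t)}}{(1+\omega^2)^{\nu}}\,d\omega,\qquad C^{(1)}(s,t)=2\sum_{j\ge1}j^{-2r_2}\cos\{\omega_j(s-t)\}.$$
Both kernels are stationary. The Matérn kernel $C^{(0)}$ is injective and reproduces $H^\nu$ with an equivalent norm. Its eigenpairs $(\mu_k,\chi_k)$ satisfy $\mu_k\asymp k^{-2\nu}$; see, for example, Karvonen, Santin and Wenzel (2025, Section 2.3). The operator $C^{(1)}$ has eigenvalue $j^{-2r_2}$ on $E_j=\operatorname{span}\{\cos\omega_jt,\sin\omega_jt\}$. Hence $C$ is injective, and Weyl's inequalities give $\theta_k\asymp k^{-2r_2}$.

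*The eigenvalues $s_k$.* By Fan's inequality, the $k$th eigenvalue of $K^{1/2}C^{(0)}K^{1/2}$ is $O(k^{-2r})$. The space $H^{r_1}$ embeds in the periodic Sobolev space of order $1/4$, so the $(2j+1)$th eigenvalue of $K^{1/2}C^{(1)}K^{1/2}$ is $O(\omega_j^{-1/2})$. Thus $s_k\lesssim k^{-2r}$.

For the reverse bound, fix a nonzero smooth function $u$ supported in $(0,1)$. On the span of $u(kt-l)$, $0\le l<k$, we have $\|\beta\|_{H^\alpha(\mathbb R)}\lesssim k^\alpha\|\beta\|$ for each $\alpha\ge0$. Plancherel's theorem and the Cauchy–Schwarz inequality give $\|\beta\|^2\lesssim\|\beta\|_{H^\nu(\mathbb R)}\|\beta\|_{C^{(0)}}$. On this $k$-dimensional space, therefore,
$$\|\beta\|_C\gtrsim k^{-\nu}\|\beta\|\gtrsim k^{-r}\|\beta\|_{\mathcal H(K)}.$$
Hence $s_k\asymp k^{-2r}$.

*Reduction to a resolvent bound.* Fix $0<\alpha<\min\{r_1,\nu+1/2\}$ and write $\lambda=\Omega^{-2\nu}$. We claim that, as $\Omega\to\infty$,
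$$\lambda\|(C+\lambda I)^{-1}\beta\|\le\Omega^{-\alpha+o(1)}\|\beta\|_{H^\alpha} \tag{14}$$
uniformly in $\beta\in H^\alpha$. For $\lambda=\theta_N$ we have $\|(I-P_N)\beta\|\le2\lambda\|(C+\lambda I)^{-1}\beta\|$. So (14) implies
$$B(N)\le N^{-2r_2-2r_2\alpha/\nu+o(1)},$$
and the theorem follows as $\alpha$ increases to its upper limit. To prove (14) we need a property of the Matérn kernel alone.

**Lemma 4** *If $0<\alpha<\nu+1/2$, then $\sum_kk^{2\alpha}\langle\beta,\chi_k\rangle^2\lesssim\|\beta\|_{H^\alpha}^2$.*

Put $S=C^{(0)}+\lambda I$. The eigenvalues of $S^{-1}$ are of order $(k\wedge\Omega)^{2\nu}$. If $\alpha\le\nu$, then $C+\lambda I\ge S$ and Lemma 4 give
$$\lambda^2\|(C+\lambda I)^{-1}\beta\|^2\le\lambda\langle\beta,(C+\lambda I)^{-1}\beta\rangle\le\lambda\langle\beta,S^{-1}\beta\rangle\lesssim\Omega^{-2\alpha}\|\beta\|_{H^\alpha}^2 .$$
It remains to treat $\alpha=\nu+\tau$ with $0<\tau<1/2$. Note that $\tau<\nu$.

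*Removing the sinusoids one at a time.* Let $g=(C+\lambda I)^{-1}\beta$, and write $C^{(1)}g=\sum_jv_j$ with $v_j\in E_j$. Define
$$\beta_j=\beta-\sum_{i<j}v_i,\qquad w_j=\sum_{i\ge j}v_i .$$
Then $g=S^{-1}(\beta_j-w_j)$ for every $j\ge1$. Each $v_i$ is a positive multiple of the projection of $g$ onto $E_i$, so $\langle g,w_j\rangle\ge0$. Combining this with Lemma 4 and Hölder's inequality, we find
$$\begin{aligned}\|w_j\|_{S^{-1}}^2\le\langle\beta_j,S^{-1}w_j\rangle&\lesssim\|\beta_j\|_{H^\alpha}\Big\{\sum_k(k\wedge\Omega)^{2(\nu-\tau)}\langle w_j,\chi_k\rangle^2\Big\}^{1/2}\\&\lesssim\|\beta_j\|_{H^\alpha}\,\|w_j\|_{S^{-1}}^{1-\tau/\nu}\,\|w_j\|^{\tau/\nu}.\end{aligned} \tag{15}$$

Next we use the fact that $w_j$ contains only high frequencies. Let $W(t)=\sin^{2p}(\pi t)$. Its frequencies are at most $2\pi p$, and the numbers $\pm\omega_i$ are more than $2\pi p$ apart. Hence $\langle w_j,Ww_j\rangle=\|w_j\|^2\int_0^1W$.

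The extension of $W$ by zero lies in $H^\nu(\mathbb R)$. The elementary inequality
$$(1+\xi^2)^{-\nu}\le2^\nu(1+\omega^2)^{-\nu}\{1+(\xi-\omega)^2\}^\nu$$
then gives $\|Wv_i\|_{C^{(0)}}\lesssim\omega_i^{-\nu}\|v_i\|$. Summing over $i\ge j$, we get $\|Ww_j\|_S\lesssim(\omega_j\wedge\Omega)^{-\nu}\|w_j\|$. Since $\langle w_j,Ww_j\rangle\le\|w_j\|_{S^{-1}}\|Ww_j\|_S$, it follows that
$$\|w_j\|\lesssim(\omega_j\wedge\Omega)^{-\nu}\|w_j\|_{S^{-1}}. \tag{16}$$
Substituting (16) into (15) gives $\|w_j\|_{S^{-1}}\lesssim(\omega_j\wedge\Omega)^{-\tau}\|\beta_j\|_{H^\alpha}$. A second use of (16) yields
$$\|w_j\|\lesssim(\omega_j\wedge\Omega)^{-\alpha}\|\beta_j\|_{H^\alpha}, \tag{17}$$
with a constant independent of $j$ and $\Omega$.

If $\omega_j\le\Omega$, then (17) gives
$$\|v_j\|_{H^\alpha}\lesssim\omega_j^\alpha\|v_j\|\le\omega_j^\alpha\|w_j\|\lesssim\|\beta_j\|_{H^\alpha}.$$
Hence $\|\beta_{j+1}\|_{H^\alpha}\le c_4\|\beta_j\|_{H^\alpha}$ for a constant $c_4$. Let $J$ be the first index with $\omega_J>\Omega$. Since $J=O(\sqrt{\log\Omega})$, we have $\|\beta_J\|_{H^\alpha}\le\Omega^{o(1)}\|\beta\|_{H^\alpha}$. Finally, by Lemma 4, the inequality $\alpha<2\nu$, and (17),
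$$\lambda\|g\|\le\lambda\|S^{-1}\beta_J\|+\|w_J\|\lesssim\Omega^{-\alpha}\|\beta_J\|_{H^\alpha}.$$
This proves (14). ∎

## Appendix – Auxiliary Results

### Proof of Lemma 1

Put $\Delta=C_n-C$. By (A1) and the Cauchy–Schwarz inequality, $\mathbb E\langle\psi_j,\Delta\psi_k\rangle^2\le\kappa\theta_j\theta_k/n$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\mathbb E\delta^2\le\frac{\kappa\operatorname{tr}C}{n}\sum_j\frac{\theta_j}{(\theta_j+\lambda)^2}\lesssim\frac N{n\lambda}.$$
The self-adjoint operator $(C+\lambda I)^{-1/2}\Delta(C+\lambda I)^{-1/2}$ is similar to $(C+\lambda I)^{-1}\Delta$, so its norm is at most $\delta$. When $\delta\le1/4$, we thus have for all $v$
$$\big|\,\|v\|_{C_n}^2-\|v\|_C^2\,\big|\le\tfrac14\big(\|v\|_C^2+\lambda\|v\|^2\big). \tag{18}$$
By the min–max principle, $\hat\theta_k\ge\theta_k/2$ for $k\le M$, and $\hat\theta_{M+1}\le3\lambda/2$. This gives (a).

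If $\hat P_Mv=v$, then $\lambda\|v\|^2\le2\|v\|_{C_n}^2$. If $\hat P_Mw=0$, then $\|w\|_{C_n}^2\le3\lambda\|w\|^2/2$. Inserting these bounds in (18) gives (b).

For (c), inverses are taken on the ranges of the adjacent projections. With $\hat Q=I-\hat P_M$,
$$\hat QP_N=(\hat QC_n)(\hat QP_N)(C^{-1}P_N)-\hat Q\Delta C^{-1}P_N ,$$
so $\|\hat QP_N\|\le\frac38\|\hat QP_N\|+\frac54\delta$. With $Q=I-P_M$,
$$Q\hat P_N=(QC)(Q\hat P_N)(C_n^{-1}\hat P_N)+Q\Delta C_n^{-1}\hat P_N .$$
Since $\|Q\Delta\|\le2\lambda\delta$, this gives $\|Q\hat P_N\|\le\frac12\|Q\hat P_N\|+\delta$. ∎

### Proof of Lemma 2

In the span of the first $2m$ eigenfunctions of $K$, choose an $m$-dimensional subspace $F$ orthogonal to the first $m$ eigenfunctions of $K^{1/2}CK^{1/2}$. Put $V_m=K^{1/2}F$. For $v=K^{1/2}f$ with $f\in F$,
$$\|v\|_{\mathcal H(K)}^2=\|f\|^2\le\|v\|^2/\theta_{2m}^K,\qquad\|v\|_C^2\le s_{m+1}\|f\|^2 .$$
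Both claims now follow from (A3). ∎

### Proof of Lemma 3

The function $g=(\beta-Cg)/\lambda$ is continuous. Suppose first that $c$ is smooth, so that $g$ is continuously differentiable. Differentiating $\beta=\lambda g+Cg$ and integrating by parts gives
$$\beta'(t)=\{(C+\lambda I)g'\}(t)+c(t)g(0)-c(t-1)g(1).$$
Take the inner product with $g$. Since $c$ is even,
$$\langle\beta',g\rangle=\langle g',\beta\rangle-\big[g\,Cg\big]_0^1=-\langle\beta',g\rangle+\big[g\,(\beta-Cg)\big]_0^1 .$$
The claim follows from $\beta-Cg=\lambda g$.

For general $c$, convolve it with centered normal densities whose variances tend to zero. The resulting functions are smooth and positive definite, and they converge to $c$ uniformly on $[-1,1]$. The corresponding solutions $g$ converge in $\mathcal L_2$. They then converge uniformly, because $\lambda g=\beta-Cg$. The identity passes to the limit. ∎

### Proof of Lemma 4

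Regularity statements of this type belong to the Wiener–Hopf theory in Eskin (1981), and we claim no novelty for the lemma. We give a direct proof that adapts the variational argument of Savaré (1998).

For $\phi\in\mathcal L_2[0,1]$, extended by zero, write
$$\|\phi\|_*^2=\|\phi\|_{C^{(0)}}^2=\int|\hat\phi(\omega)|^2(1+\omega^2)^{-\nu}d\omega ,$$
and let $\mathcal G$ be the completion of $\mathcal L_2[0,1]$ in this norm. By Plancherel's theorem,
$$|\langle\beta,\phi\rangle|\lesssim\|\beta\|_{H^\nu}\|\phi\|_*. \tag{19}$$

First let $\beta\in H^{\nu+1}$ and put $D=\|\beta\|_{H^\nu}\|\beta\|_{H^{\nu+1}}$. By (19), the functional $\langle\beta,\cdot\rangle$ has a representer $g\in\mathcal G$ with $\|g\|_*^2\lesssim D$. Its coordinates in the basis $\chi_k$ are $\langle\beta,\chi_k\rangle/\mu_k$.

Fix a smooth probability density $\rho$ supported in $(0,1)$. For $0<h\le1/2$, define $M_h\phi$ by its Fourier transform $\hat\phi((1-h)\omega)\hat\rho(h\omega)$. This function is again supported in $[0,1]$. The weight $(1+\omega^2)^{-\nu}$ decreases in $|\omega|$, and $\hat\rho$ is bounded by one and decays rapidly. A change of variables therefore gives
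$$\|M_h\phi\|_*^2\le\frac{\|\phi\|_*^2}{1-h},\qquad\|M_h\phi\|^2\le\frac{\|\phi\|^2}{1-h},\qquad\|M_h\phi\|\lesssim h^{-\nu}\|\phi\|_*. \tag{20}$$
In particular, $M_h$ extends to a map from $\mathcal G$ into $\mathcal L_2$.

The $\mathcal L_2$ adjoint is $M_h^*\beta(t)=\int\beta((1-h)t+hv)\rho(v)\,dv$. From
$$\beta((1-h)t+hv)-\beta(t)=\int_0^h(v-t)\,\beta'((1-x)t+xv)\,dx$$
we obtain $\|\beta-M_h^*\beta\|_{H^\nu}\lesssim h\|\beta\|_{H^{\nu+1}}$. For $\phi\in\mathcal L_2$, (19) then gives
$$|\langle g,\phi-M_h\phi\rangle_*|=|\langle\beta-M_h^*\beta,\phi\rangle|\lesssim h\|\beta\|_{H^{\nu+1}}\|\phi\|_* .$$
The resulting bound on the left side extends to $\phi\in\mathcal G$ by continuity. Taking $\phi=g$ and using (20),
$$\|g-M_hg\|_*^2=\|M_hg\|_*^2-\|g\|_*^2+2\langle g,g-M_hg\rangle_*\lesssim hD. \tag{21}$$

For $h\le1/4$, write $M_hg=M_h(g-M_{2h}g)+M_hM_{2h}g$. By (20) and (21),
$$\|M_hg\|\le c_5h^{1/2-\nu}D^{1/2}+(1-h)^{-1/2}\|M_{2h}g\| .$$
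Iterate this along $h=2^{-l}$, starting from $\|M_{1/2}g\|^2\lesssim D$. Since $\nu>1/2$ and $\prod_{l\ge1}(1-2^{-l})>0$, we obtain $\|M_hg\|^2\lesssim h^{1-2\nu}D$.

Define $d_l(\beta)^2=\sum_{2^l\le k<2^{l+1}}\langle\beta,\chi_k\rangle^2$. On this block $\mu_k\asymp h^{2\nu}$ with $h=2^{-l}$. For $l\ge1$ it follows that
$$d_l(\beta)^2\lesssim h^{2\nu}\|g-M_hg\|_*^2+h^{4\nu}\|M_hg\|^2\lesssim2^{-l(2\nu+1)}D. \tag{22}$$
The final bound is trivial for $l=0$.

Now let $\beta\in H^\alpha$, and extend it to $\mathbb R$ with comparable norm. Split the extension as $\sum_{j\ge0}F_j$, where $\hat F_j$ is supported on $\{2^j\le1+|\omega|<2^{j+1}\}$. Apply (22) and the trivial bound $d_l(F_j)\le\|F_j\|_{\mathcal L_2(\mathbb R)}$ to the restriction of each piece. This yields
$$2^{l\alpha}d_l(\beta)\lesssim\sum_{j\ge0}2^{j\alpha}\|F_j\|_{\mathcal L_2(\mathbb R)}\min\big\{2^{(l-j)\alpha},\,2^{-(l-j)(\nu+1/2-\alpha)}\big\}.$$
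The last factor is summable in $l-j$ because $0<\alpha<\nu+1/2$. Young's convolution inequality gives $\sum_l2^{2l\alpha}d_l(\beta)^2\lesssim\|\beta\|_{H^\alpha}^2$, which is the claim. ∎
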